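# Pricing Substitutes and Complements under Coupled Objectives in a Number of Rounds Independent of System Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider serves $n$ users, each with a private concave utility of $d$ resources, and pays a convex cost that couples all $nd$ variables. It learns about the utilities only by posting personalized prices and observing the requested bundles. Existing bounds on the number of rounds grow with the size of the system, with a curvature ratio, or polynomially with the accuracy. We remove all three dependencies when each user regards its resources either as gross substitutes or as complements, in the sense of a supermodular utility. The two types may be mixed. We assume that the provider knows each user's type, and we do not count its computation. For 1-Lipschitz utilities on the unit box, a deterministic fixed-point algorithm loses at most $\epsilon$ of welfare per user after $\lceil 4d^2\ln(2d/\epsilon)\rceil$ iterations, which take $O(d^7\log^5(d/\epsilon))$ price rounds. This holds for every $n$ and every closed convex cost, including hard coupled constraints, without smoothness or strict concavity. For small $\epsilon$, even one user requires $\Omega(d\log(1/\epsilon)/\log d)$ rounds. As a consequence, approximate Walrasian equilibria of such markets can be found in a number of rounds governed by the number of goods each agent trades, whatever the total number of goods.**

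***Index Terms*—Network utility maximization, coupled objective, pricing, gross substitutes, supermodularity, round complexity, fixed-point iteration.**

## I. Introduction

Prices are the standard way to coordinate a network whose users keep their utilities private. The provider announces prices, each user requests the bundle it likes best, and the prices are revised. Every revision costs a round of messages, so the number of rounds determines whether the method can be used at scale.

The task is harder when the provider's cost couples the users. For example, the bandwidth that a cloud must reserve for its tenants depends on the correlations among all their demands. A tenant also seldom buys a single resource. It may buy bandwidth at several datacenters, which substitute for one another, or bandwidth, memory and processing, which are useful together.

Niu and Li [1] proposed a fixed-point method for coupled costs. It moves each price toward the marginal cost, with an inertia parameter $\gamma$, and it converged within about ten iterations in their experiments with 468 users. Their aim was an iteration count that stays small as the system grows. Their guarantees, however, need the curvature of the utilities to dominate that of the cost, or the reverse. This leaves the underlying question open for users with several resources: can the number of rounds be made independent of both the size of the system and the shape of the cost?

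In this paper, we show that it can for the two classical families of preferences, gross substitutes and supermodular utilities. For a welfare loss of $\epsilon$ per user, the number of rounds is polynomial in $d$ and $\log(1/\epsilon)$ alone. We keep the price update of [1] and change the allocation at which the marginal cost is evaluated. The provider first learns a short menu of changes for each user. It then clears a market built from these menus and moves part of the way toward the outcome.

The proof has three parts. *First*, a lattice argument shows that a change in only two coordinates captures a $1/d^2$ share of any gain available to a user. The coordinates are quantities for substitutes and prices for complements. *Second*, all such changes can be summarized by a menu of size polynomial in $d$ and $\log(1/\epsilon)$, learned from requests alone. Its error is proportional to the user's current duality gap. *Third*, the inertia $\gamma=1/(2d^2)$ absorbs both losses. Users of either type then satisfy the same inequality, whose cross terms cancel against the provider's.

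Sec. II reviews earlier work and Sec. III states the problem. Sec. IV presents the algorithm and the main theorem, which is proved in Sec. V. Sec. VI treats markets and consensus optimization, Sec. VII gives an application, and Sec. VIII concludes.

## II. Related Work

Consistency pricing [2] applies the subgradient method to a dual problem. Without curvature assumptions, such methods have guarantees polynomial in $1/\epsilon$, as do algorithms for maximizing welfare from revealed preferences [3], [4]. Cutting-plane methods have a logarithmic dependence on $1/\epsilon$, but their bounds are proportional to $nd$. For sums of low-dimensional convex functions, Dong *et al.* [5] reduce the total number of subgradient queries to $O(nd\log(nd/\epsilon))$. Their queries are chosen one after another.

Gross substitutability is the classical condition for the stability of price adjustment [6], [7]. Under conditions of this kind, equilibria can be computed to high accuracy with a number of demand queries polynomial [8] or nearly linear [9] in the total number of goods. Tâtonnement can converge at a rate independent of the size of the market, even asynchronously, when elasticities are bounded [10], [11]. We assume no such bounds, but we do observe individual requests.

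The closest work is that of Axiotis *et al.* [12]. They minimize a sum of submodular set functions with small supports by repeatedly replacing each term with a graph cut function, using an approximation of Devanur *et al.* [13]. We borrow the idea of repeated pairwise approximation, and Lemma 2 is a continuous counterpart of that approximation. Its proof uses the fact that a sublattice of a product is determined by its two-coordinate projections [14]. It can also be read as a quantitative single improvement property [15]. In [12], a pair of coordinates is described by edge capacities. Here it is described by an unknown convex function of two variables, the coupling is arbitrary, and substitutes and complements occur together.

Adaptive piecewise-linear models are standard in separable convex optimization [16], [17]. Averaging old and new prices is also a known way to stabilize column generation [18].

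## III. The Vector Sharing Problem

Let $d\ge2$, $X=[0,1]^d$ and $P=[-1,1]^d$. We consider

$$
\text{maximize}\quad \mathrm{SW}(x)=\sum_{i=1}^nU_i(x_i)-C(x)\qquad\text{subject to}\quad x_i\in X,\ i=1,\dots,n. \tag{1}
$$

Each $U_i$ is concave and satisfies $|U_i(x)-U_i(y)|\le\|x-y\|_1$ on $X$. Other boxes and Lipschitz constants are handled by rescaling. A user with fewer than $d$ resources is padded with worthless ones.

The cost $C$ is closed and convex. It may take the value $+\infty$, and it is finite somewhere on $X^n$. We set $C=+\infty$ outside $X^n$.

The provider knows $C$ but not the $U_i$. In one **price round**, it sends a vector $p_i$ to each user $i$, who returns an arbitrary maximizer in

$$
V_i(p_i)=\max_{x\in X}\{U_i(x)-p_i\cdot x\}.
$$

Users never report utility values. We count price rounds and place no limit on the provider's computation.

It is convenient to extend $U_i$ to $\mathbb R^d$. Write $[y]$ for the coordinatewise projection of $y$ onto $X$. The minimax theorem and the Lipschitz condition give

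$$
\min_{q\in P}\{V_i(q)+q\cdot y\}=\max_{x\in X}\{U_i(x)-\|y-x\|_1\}=U_i([y])-\|y-[y]\|_1. \tag{2}
$$

This equals $U_i(y)$ on $X$, and we take it as the definition of $U_i(y)$ elsewhere.

### A. Substitutes and Complements

Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A function $f$ is *submodular* if $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$ for all $a,b$. It is *supermodular* if $-f$ is submodular.

- User $i$ is of **substitutes type** if $V_i$ is submodular on $\mathbb R^d$. When requests are unique, this says that raising one price never lowers the request for another resource [19].
- User $i$ is of **complements type** if $U_i$ is supermodular on $X$. Having more of one resource then never lowers the marginal utility of another.

In the second case the extension (2) is supermodular on $\mathbb R^d$, because projection commutes with $\wedge$ and $\vee$ and the last term of (2) is separable. We assume that every user has one of these types and that the provider knows which.

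### B. The Duality Gap

Let $f^*(v)=\sup_z\{v\cdot z-f(z)\}$ denote the convex conjugate. Define

$$
g_i(x_i,p_i)=V_i(p_i)+p_i\cdot x_i-U_i(x_i),\qquad g_0(x,p)=C(x)+C^*(p)-p\cdot x.
$$

On $X^n\times P^n$ these are nonnegative. They are the surplus that user $i$, and the profit that the provider, give up by accepting $x$ at prices $p$. Their sum is

$$
G(x,p)=\sum_{i=1}^nV_i(p_i)+C^*(p)-\mathrm{SW}(x).
$$

For an optimal allocation $x^*$ we have $G(x^*,p)\ge0$, and therefore

$$
\mathrm{SW}(x^*)-\mathrm{SW}(x)\le G(x,p). \tag{3}
$$

## IV. A Fixed-Point Algorithm with Menus

Fix $\epsilon\in(0,1)$ and set

$$
\gamma=\frac1{2d^2},\qquad \delta=\frac\gamma4,\qquad \zeta=\frac{\gamma\epsilon}{24},\qquad \Lambda=\ln\frac{2d}{\epsilon}.
$$

### A. Menus and Offers

Consider one user in a state $(x,p)\in X\times P$. Drop the index $i$, and let $\rho=g(x,p)$. We measure how the gap responds to a change $z$, in quantities for substitutes and in prices for complements.

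| Type | Domain $B$ | $u(z)$ for $z\in B$ | $u^*(v)$ |
|---|---|---|---|
| Substitutes | $X-x$ | $g(x+z,p)-\rho$ | $g(x,p-v)$ |
| Complements | $P-p$ | $g(x,p+z)-\rho$ | $g(x-v,p)$ |

We set $u=+\infty$ outside $B$. The last column follows from the definition of $V$ in the first row and from (2) in the second. Both rows have the following properties.

- $B$ is a box that contains $0$ and has sides of length at most $2$.
- $u$ is convex and 2-Lipschitz in $\ell_1$ on $B$, with $u(0)=0$ and $\min u=-\rho$.
- $u^*$ is finite, nonnegative and submodular on $\mathbb R^d$, with $u^*(0)=\rho$.

A **swap** is a vector in $B$ with at most two nonzero entries. A **menu** is a finite set $M$ of pairs $(z,y)$ with $z\in B$ and $y\ge u(z)$, which includes $(0,0)$. Its value function is

$$
h(v)=\max_{(z,y)\in M}\{v\cdot z-y\},\qquad\text{so that}\qquad 0\le h\le u^*.
$$

The menu is **accurate** if

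$$
v\cdot z-(1+\delta)u(z)\le 2h(v)+4\delta\rho+12\zeta\quad\text{for all swaps } z \text{ and all } \|v\|_\infty\le2. \tag{4}
$$

From a menu, the provider forms the user's **offer**, a finite concave function on $\mathbb R^d$:

$$
\tilde U(\xi)=
\begin{cases}
\min_{q\in P}\{q\cdot(\xi-x)+h(p-q)/\gamma\}&\text{for substitutes},\\[2pt]
p\cdot\xi-h(x-\xi)/\gamma&\text{for complements}.
\end{cases} \tag{5}
$$

### B. The Algorithm

**Algorithm 1 (Menu Pricing):** Start from $p^0=0$ and $x^0\in\arg\min C$. In iteration $t$:

1. Obtain an accurate menu for every user $i$ at $(x_i^t,p_i^t)$, and form its offer $\tilde U_i$.
2. Find $\xi$ maximizing $\sum_i\tilde U_i(\xi_i)-C(\xi)$. Find $\pi\in\partial C(\xi)$ such that each $\pi_i$ is a supergradient of $\tilde U_i$ at $\xi_i$.
3. Set

$$
x^{t+1}=\gamma\xi+(1-\gamma)x^t,\qquad p^{t+1}=\gamma\pi+(1-\gamma)p^t. \tag{6}
$$

In Step 2, $\xi$ exists because $C$ is closed and has a bounded domain. The vector $\pi$ exists by the sum rule for subdifferentials, because the offers are finite everywhere. Only Step 1 involves the users.

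Where $C$ is differentiable, $\pi=\nabla C(\xi)$. The price update in (6) is then that of [1], with $\xi$ in place of the users' latest requests.

**Theorem 1.** *Suppose that every user in (1) is of substitutes type or complements type, and that the types are known. After $T=\lceil4d^2\Lambda\rceil$ iterations, Algorithm 1 has $C(x^T)<\infty$ and*

$$
\mathrm{SW}(x^*)-\mathrm{SW}(x^T)\le G(x^T,p^T)\le n\epsilon.
$$

*These iterations can be carried out deterministically in $O(d^7\Lambda^5)$ price rounds, or in $O(d^6\Lambda^4)$ rounds if all users are of complements type. The implied constants are absolute.*

## V. Convergence Analysis

### A. Two Coordinates Suffice

**Lemma 2.** *For a user of either type and every $v\in\mathbb R^d$,*

$$
u^*(v)\le d^2\max_{z\text{ a swap}}\{v\cdot z-u(z)\}. \tag{7}
$$

For substitutes, this says that at any prices and from any bundle, changing two resources recovers a $1/d^2$ share of the forgone surplus.

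*Proof:* Let $A\ge0$ be the maximum in (7). For $j\ne k$, define

$$
f_{jk}(a,b)=\inf\{u^*(w):w_j=a,\ w_k=b\}.
$$

This function is convex and finite on $\mathbb R^2$, so it equals its biconjugate. Since $u^{**}=u$, its conjugate is the restriction of $u$ to the coordinate plane $\{j,k\}$. Hence $f_{jk}(v_j,v_k)\le A$.

Given $\eta>0$, choose $w^{jk}$ that agrees with $v$ in coordinates $j$ and $k$ and satisfies $u^*(w^{jk})\le A+\eta$. The vector $\bigwedge_{k\ne j}w^{jk}$ is at most $v$ and agrees with $v$ in coordinate $j$. Therefore

$$
v=\bigvee_j\bigwedge_{k\ne j}w^{jk}.
$$

Because $u^*$ is submodular and nonnegative, both $u^*(a\wedge b)$ and $u^*(a\vee b)$ are at most $u^*(a)+u^*(b)$. It follows that $u^*(v)\le d(d-1)(A+\eta)$. Let $\eta\to0$. ∎

### B. Contraction of the Duality Gap

**Lemma 3.** *Let $\tilde U$ be the offer formed from an accurate menu at $(x,p)\in X\times P$. Let $\xi\in X$, and let $\pi$ be a supergradient of $\tilde U$ at $\xi$. Then $(x^+,p^+)=\gamma(\xi,\pi)+(1-\gamma)(x,p)$ lies in $X\times P$, and*

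$$
g(x^+,p^+)\le\Big(1-\frac\gamma2\Big)g(x,p)-\gamma(1-\gamma)(\xi-x)\cdot(\pi-p)+6\zeta. \tag{8}
$$

*Proof:* Clearly $x^+\in X$. Put $(z,v)=(\xi-x,\,p-\pi)$ for substitutes and $(z,v)=(\pi-p,\,x-\xi)$ for complements. We first show that $p^+\in P$, that $\|v\|_\infty\le2$, and that

$$
u(\gamma z)+h(v)\le\gamma\,z\cdot v. \tag{9}
$$

For substitutes, $h$ is convex, so the supergradients of $\tilde U$ at $\xi$ are exactly the minimizers in (5). Thus $\pi\in P$, which gives the first two claims. Using $h(p-q)\le u^*(p-q)=g(x,q)$ and then (2), we obtain

$$
\gamma\pi\cdot z+h(v)\le\min_{q\in P}\{\gamma q\cdot z+g(x,q)\}=U(x+\gamma z)-U(x)=\gamma p\cdot z-u(\gamma z).
$$

This is (9).

For complements, $\|v\|_\infty\le1$, and (5) gives $\gamma z\in\partial h(v)$. Hence $\gamma z$ is a convex combination $\sum_k\lambda_kz_k$, where the pairs $(z_k,y_k)\in M$ attain the maximum that defines $h(v)$. In particular $\gamma z\in B$, so $p^+\in P$. Moreover,

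$$
u(\gamma z)\le\sum_k\lambda_ky_k=\gamma\,z\cdot v-h(v),
$$

which is again (9).

The rest of the proof is the same for both types. Lemma 2 at $v/(1+\delta)$, together with (4), gives

$$
(1+\delta)\,u^*\Big(\frac v{1+\delta}\Big)\le d^2\big(2h(v)+4\delta\rho+12\zeta\big).
$$

The point $\gamma v$ is a convex combination of $0$ and $v/(1+\delta)$, with weight $\gamma(1+\delta)\le1$ on the latter. Since $u^*(0)=\rho$, $\gamma d^2=1/2$ and $2\delta=\gamma/2$, convexity yields

$$
u^*(\gamma v)\le(1-\gamma)\rho+h(v)+2\delta\rho+6\zeta=\Big(1-\frac\gamma2\Big)\rho+h(v)+6\zeta. \tag{10}
$$

Finally, expanding the entries of the table gives the identity

$$
g(x^+,p^+)=u(\gamma z)+u^*(\gamma v)-\gamma^2z\cdot v.
$$

Insert (9) and (10), and note that $z\cdot v=-(\xi-x)\cdot(\pi-p)$. ∎

### C. Learning Menus from Requests

**Proposition 4.** *At any state in $X\times P$, the provider can construct an accurate menu with $O(d^4\Lambda^2)$ entries. It needs $O(d^4\Lambda^3)$ requests from a user of complements type, and $O(d^5\Lambda^4)$ from a user of substitutes type.*

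We use the following one-dimensional procedure, which is proved in the appendix.

**Lemma 5.** *Let $I\subset B$ be a segment in a coordinate plane, and let $u_I=u-\min_Iu$ on $I$. The provider can find a point $z_I\in I$ with $u_I(z_I)\le\zeta$, and a convex piecewise-linear function $\bar u_I$ on $I$ with $O(d^2\Lambda)$ pieces, such that*

$$
u_I\le\bar u_I\le(1+\delta)u_I+\zeta.
$$

*This takes $O(d^2\Lambda^2)$ requests for complements and $O(d^3\Lambda^3)$ for substitutes.*

*Proof of Proposition 4:* Let $J=\lceil\log_2(1/\zeta)\rceil$. In every coordinate plane, take the squares $\|z\|_\infty=2^{-j}$ for $j=0,\dots,J$, and intersect each of their sides with $B$. This gives $O(d^2\Lambda)$ segments. We discard the empty ones.

For each segment $I$, apply Lemma 5 to $I$ and then to the segment $R=[0,z_I]$. Define

$$
a_I=\bar u_R(z_I)-\frac{\bar u_R(0)-\zeta}{1+\delta}.
$$

We have $u(z_I)=u_R(z_I)-u_R(0)$ and $0\le u_R(0)\le\rho$. Lemma 5 therefore gives

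$$
u(z_I)\le a_I\le(1+\delta)u_R(z_I)-(1-\delta)u_R(0)+2\zeta\le(1+\delta)u(z_I)+2\delta\rho+2\zeta.
$$

Since $\min_Iu\le u(z_I)\le\min_Iu+\zeta$, it follows that on $I$,

$$
u\le a_I+\bar u_I\le(1+\delta)u+2\delta\rho+5\zeta. \tag{11}
$$

Let $M$ consist of $(0,0)$ and all vertices of the graphs of the functions $a_I+\bar u_I$, including their endpoints. By (11), $M$ is a menu. Its size and the number of requests are as claimed.

To verify (4), let $z$ be a swap and let $\|v\|_\infty\le2$. If $\|z\|_\infty<2^{-J}$, then $\|z\|_1\le2\zeta$, and the left side of (4) is at most $12\zeta$.

Otherwise there is an $s\in[1/2,1]$ such that $sz$ lies on one of the squares. Since $sz\in B$, it lies on one of the segments $I$. Convexity gives $u(sz)\le s\,u(z)$, so (11) implies

$$
s\big(v\cdot z-(1+\delta)u(z)\big)\le v\cdot sz-a_I-\bar u_I(sz)+2\delta\rho+5\zeta\le h(v)+2\delta\rho+5\zeta.
$$

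The right side is nonnegative, so dividing by $s\ge1/2$ proves (4). ∎

*Proof of Theorem 1:* By induction, (6) and Lemma 3 give $C(x^t)<\infty$ and $p^t\in P^n$ for all $t$.

The function $g_0(x,p)+p\cdot x=C(x)+C^*(p)$ is convex, and $g_0(\xi,\pi)=0$ because $\pi\in\partial C(\xi)$. Also,

$$
p^{t+1}\cdot x^{t+1}=\gamma\,\pi\cdot\xi+(1-\gamma)p^t\cdot x^t-\gamma(1-\gamma)(\xi-x^t)\cdot(\pi-p^t).
$$

Hence

$$
g_0(x^{t+1},p^{t+1})\le(1-\gamma)g_0(x^t,p^t)+\gamma(1-\gamma)(\xi-x^t)\cdot(\pi-p^t).
$$

Add (8) for all users. The inner products cancel, leaving

$$
G(x^{t+1},p^{t+1})\le\Big(1-\frac\gamma2\Big)G(x^t,p^t)+6n\zeta.
$$

Initially $g_0=0$ and $g_i=\max_XU_i-U_i(x_i^0)\le d$. Therefore

$$
G(x^T,p^T)\le nd\,e^{-\gamma T/2}+\frac{12n\zeta}\gamma\le n\epsilon,
$$

and (3) bounds the welfare loss. The menus of all users are learned in parallel, so Proposition 4 gives the number of rounds. ∎

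### D. Discussion

A polynomial dependence on both $d$ and $\log(1/\epsilon)$ is unavoidable. The following bound is proved in the appendix.

**Proposition 6.** *Let $n=1$ and $C(x)=\frac d2\|x\|_2^2$ on $X$. Suppose a possibly randomized protocol uses at most $r$ price rounds and, for every user of substitutes type, loses at most $\epsilon$ of welfare with probability at least $1/2$. Then*

$$
r\ge\frac{\frac d2\ln\frac1{35\epsilon}-\ln2}{\ln(d+1)}.
$$

The types enter the proof of Theorem 1 only through inequality (7), which is unchanged when some coordinates change sign. The theorem therefore also holds when $V_i$ is submodular, or $U_i$ is supermodular, after some coordinate axes are reversed. The provider need not know which ones. This covers two groups of resources that are substitutes within each group and complements across the groups, as in [20].

Within an iteration, the exchange with each user is independent of all others and may proceed at its own pace. The provider waits for all users only once per iteration. For a total loss of $\epsilon$ instead of $n\epsilon$, replace $\epsilon$ by $\epsilon/n$. The number of rounds is then polylogarithmic in $n$.

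## VI. Extension to Markets and Consensus Optimization

Because $C$ may be infinite, Theorem 1 allows arbitrary closed convex coupled constraints. We record two cases.

### A. Walrasian Equilibrium

Consider $m$ goods with supplies $s_j\ge0$. User $i$ trades a set $S_i$ of $d$ goods and satisfies the assumptions of Theorem 1.

**Corollary 7.** *In $O(d^7\Lambda^5)$ price rounds, whatever $m$ and $n$ are, the provider finds an allocation $x$ within the supplies and common prices $\lambda\in\mathbb R^m_+$ such that*

$$
\sum_ig_i(x_i,\lambda_{S_i})+\sum_j\lambda_j\Big(s_j-\sum_{i:\,j\in S_i}x_{ij}\Big)\le n\epsilon. \tag{12}
$$

The two sums are the users' forgone surplus and the value of unsold goods. Both vanish exactly at a Walrasian equilibrium.

*Proof:* Let $C$ be zero on allocations in $X^n$ that respect the supplies, and $+\infty$ elsewhere. Let $(x,p)$ be the output of Algorithm 1. By linear programming duality, the provider can compute $\lambda\ge0$ with

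$$
C^*(p)=\lambda\cdot s+\sum_i\sum_{j\in S_i}(p_{ij}-\lambda_j)_+.
$$

Since bundles lie in $[0,1]^d$, we have $V_i(\lambda_{S_i})\le V_i(p_i)+\sum_{j\in S_i}(p_{ij}-\lambda_j)_+$. The left side of (12) equals $\sum_iV_i(\lambda_{S_i})+\lambda\cdot s-\sum_iU_i(x_i)$. It is therefore at most $G(x,p)\le n\epsilon$. ∎

If every good is traded by at most $\Delta$ users, the intermediate prices can also be common. Greedy coloring splits the users into at most $d\Delta$ classes, within which no good is shared. Each price round can then be replaced by $d\Delta$ rounds of common prices, provided that requests are observed individually.

### B. Consensus Optimization

Consider minimizing $F_0(y)+\sum_{i=1}^nF_i(y_{S_i})$ over $y\in[0,1]^m$, where $|S_i|\le d$. Let $F_0$ be known, closed, convex and finite somewhere on the box. Let each private $F_i$ be convex, submodular and 1-Lipschitz in $\ell_1$. Set

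$$
U_i=-F_i,\qquad C(x)=\min\{F_0(y):y\in[0,1]^m,\ y_{S_i}=x_i\text{ for all }i\}.
$$

This is an instance of (1) in which every user is of complements type. Theorem 1 gives an exactly consistent solution with error at most $n\epsilon$ in $O(d^6\Lambda^4)$ rounds, however the sets $S_i$ overlap.

## VII. Cloud Reservation with Several Resources: a Case Study

In the reservation model of [1], the cost of guaranteeing portions $x$ of Gaussian demands is proportional to $\mu^{\mathsf T}x+\theta\sqrt{x^{\mathsf T}\Sigma x}$, with $\theta\ge0$. With several datacenters or resources, the cost is a sum of such terms, possibly with capacity constraints. It is closed and convex for all covariance matrices, so only the tenants' utilities need to be checked. All scalar functions below are concave, nondecreasing and Lipschitz.

A tenant that can be served from $d$ datacenters has a utility of the form $U(x)=w\big(\sum_j\phi_j(x_j)\big)$, where $\phi_j$ is the useful service obtained at site $j$. Write $w(s)=\min_{\lambda\ge0}\{b(\lambda)+\lambda s\}$ with $b$ convex. The minimax theorem gives

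$$
V(p)=\min_{\lambda\ge0}\Big\{b(\lambda)+\sum_j\max_{x_j\in[0,1]}\big(\lambda\phi_j(x_j)-p_jx_j\big)\Big\}.
$$

Maximizing out a variable preserves supermodularity, and minimizing one out preserves submodularity [21]. Each inner maximum is therefore supermodular in $(\lambda,-p_j)$, and so submodular in $(\lambda,p_j)$. Hence $V$ is submodular, and the tenant is of substitutes type.

A tenant whose throughput is limited by its scarcest resource has $U(x)=\min_j\phi_j(x_j)$. Here $U(a\wedge b)=\min\{U(a),U(b)\}$ and $U(a\vee b)\ge\max\{U(a),U(b)\}$. This tenant is of complements type.

After rescaling, Theorem 1 applies to any mixture of these tenants. Neither their number nor their correlations affect the bound.

## VIII. Concluding Remarks

For users with Lipschitz concave utilities of known substitutes or complements type, the number of price rounds needed for a given loss per user is bounded in terms of the accuracy and the dimension of one user. It does not grow with the number of users or depend on the convex cost that couples them.

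The result is a worst-case bound on communication, and we have not tested the algorithm numerically. Unlike the pricing algorithm of [1], it requires the provider to solve a convex program in each iteration. The exponents in Theorem 1 are far from those in Proposition 6. The theorem also makes no claim about general concave utilities or about users who misreport their requests.

## Appendix A: Proofs

**Proof of Lemma 5:** Let $\iota=c(\delta\zeta)^2$, where $c>0$ is a small absolute constant. Then $\log(1/\iota)=O(\Lambda)$.

*Step 1: approximate subgradients.* For any $z\in B$, we obtain a vector $s$ such that

$$
u(z')\ge u(z)+s\cdot(z'-z)-\iota/2\quad\text{for all }z'\in B. \tag{13}
$$

For complements, post the price $p+z$. If the request is $y$, then $s=x-y$ is an exact subgradient.

For substitutes, put $y=x+z$ and $W(q)=V(q)+q\cdot y$. By (2), $\min_PW=U(y)$. It suffices to find $\bar q\in P$ with $W(\bar q)\le U(y)+\iota/2$. Indeed, every $y'\in X$ then satisfies

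$$
U(y')\le V(\bar q)+\bar q\cdot y'\le U(y)+\bar q\cdot(y'-y)+\iota/2,
$$

which is (13) with $s=p-\bar q$.

We find $\bar q$ by the center-of-gravity method with an accuracy certificate, as in [22]. Start from $P_0=P$ and post the centroid $q_k$ of $P_{k-1}$. Subtracting the request from $y$ gives a subgradient $s_k\in[-1,1]^d$ of $W$ at $q_k$. If $s_k=0$, take $\bar q=q_k$. Otherwise let

$$
P_k=\{q\in P_{k-1}:s_k\cdot(q-q_k)\le0\}.
$$

A hyperplane through the centroid of a convex body leaves at most a $1-1/e$ share of its volume on either side [23]. After $K=O(d\Lambda)$ steps, therefore, $\mathrm{vol}(P_K)<(\iota/4d)^d\,\mathrm{vol}(P)$.

Suppose some $q\in P$ had $s_k\cdot(q_k-q)>\iota/2$ for all $k\le K$. Then $P_K$ would contain $q+\frac\iota{4d}(P-q)$, contradicting the volume bound. By the minimax theorem, the provider can thus compute convex weights $\lambda_k$ such that $\sum_k\lambda_ks_k\cdot(q_k-q)\le\iota/2$ for all $q\in P$. By convexity, $\bar q=\sum_k\lambda_kq_k$ satisfies $W(\bar q)\le\min_PW+\iota/2$.

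*Step 2: locating slopes.* Parametrize $I$ affinely by $t\in[0,1]$, and write $\psi(t)$ for $u_I$. This function is convex and 8-Lipschitz, with minimum $0$. Put $\sigma_0=0$ and $\sigma_{\pm k}=\pm\iota(1+\delta)^{k-1}$ for $1\le k\le N$, where $N$ is the least index with $\sigma_N\ge8$. Then $N=O(\delta^{-1}\log(1/\iota))=O(d^2\Lambda)$, and $(4N+1)\iota\le\zeta$ if $c$ is small enough.

For each $|k|\le N$ we find $t_k$ such that

$$
\psi(t_k)-\sigma_kt_k\le\psi(t)-\sigma_kt+\iota\quad\text{for all }t\in[0,1]. \tag{14}
$$

Take $t_{-N}=0$ and $t_N=1$. For the other indices, bisect $[0,1]$. Replace the left endpoint by the midpoint if the slope supplied by (13) there is at most $\sigma_k$, and replace the right endpoint otherwise. Stop when the length is at most $\iota/48$, and let $t_k$ be the left endpoint.

By (13), the function $\psi(t)-\sigma_kt$ at a point outside the final interval is at least its value at the nearer endpoint minus $\iota/2$. This function is 24-Lipschitz, so it varies by at most $\iota/2$ inside the interval. This proves (14).

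In total we use (13) $O(N\Lambda)=O(d^2\Lambda^2)$ times, which gives the stated numbers of requests. Let $z_I$ be the point with parameter $t_0$. Then $u_I(z_I)\le\iota\le\zeta$.

*Step 3: the approximation.* Set $y_0=\iota$ and, for $k\ge1$,

$$
y_{\pm k}=y_{\pm(k-1)}+\sigma_{\pm k}\big(t_{\pm k}-t_{\pm(k-1)}\big)+\iota.
$$

Induction using (14) gives $y_k\ge\psi(t_k)$ for all $|k|\le N$. Let $\bar u_I$ be the lower convex envelope of the points $(t_k,y_k)$. It is defined on all of $[0,1]$ and is at least $\psi$.

For $k\ge1$ and any $t\in[0,1]$, inequality (14) with index $k-1$ gives

$$
\sigma_k(t-t_{k-1})+\iota\le(1+\delta)\sigma_{k-1}(t-t_{k-1})+2\iota\le(1+\delta)\big(\psi(t)-\psi(t_{k-1})\big)+4\iota. \tag{15}
$$

Given $t\ge t_0$, take the least $k\ge1$ with $t_k\ge t$. Then $t_{k-1}\le t\le t_k$, so

$$
\bar u_I(t)\le y_{k-1}+\sigma_k(t-t_{k-1})+\iota.
$$

Apply (15) to this last increment and to each increment in the definition of $y_{k-1}$. The sum telescopes to

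$$
\bar u_I(t)\le\iota+(1+\delta)\big(\psi(t)-\psi(t_0)\big)+4N\iota\le(1+\delta)\psi(t)+\zeta.
$$

The case $t\le t_0$ is symmetric. ∎

**Proof of Proposition 6:** For $c\in[0,1]^d$, let

$$
U_c(x)=\max\Big\{c\cdot y:0\le y\le x,\ \sum_jy_j\le1\Big\}.
$$

This utility is concave and 1-Lipschitz in $\ell_1$. Its function $V$ is

$$
V_c(p)=\sum_j(-p_j)_++\max\Big\{0,\ \max_j\big(c_j-(p_j)_+\big)\Big\}.
$$

A maximum of nonincreasing functions of separate coordinates is submodular, so the user is of substitutes type.

At any price, one optimal request consists of all resources with negative prices and at most one other resource, each in full. With ties broken in a fixed way, each round has at most $d+1$ possible answers. A deterministic protocol thus has at most $(d+1)^r$ possible outputs.

We have $U_c(x)\le c\cdot x$, with equality at $x=c/d$. Hence $c/d$ is optimal, and the welfare loss at $x$ is at least $\|d\,x-c\|_2^2/(2d)$. A fixed output can therefore succeed only for $c$ in a ball of radius $\sqrt{2d\epsilon}$. The volume of this ball is at most $(4\pi e\epsilon)^{d/2}\le(35\epsilon)^{d/2}$.

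For $c$ uniform on $[0,1]^d$, the success probability is at most $(d+1)^r(35\epsilon)^{d/2}$. Averaging over random seeds gives the same bound for randomized protocols. Requiring it to be at least $1/2$ proves the claim. ∎

## References

[1] D. Niu and B. Li, "An asynchronous fixed-point algorithm for resource sharing with coupled objectives," *IEEE/ACM Trans. Networking*, 2016.

[2] C. W. Tan, D. P. Palomar, and M. Chiang, "Distributed optimization of coupled systems with applications to network utility maximization," in *Proc. IEEE ICASSP*, 2006.

[3] A. Roth, A. Slivkins, J. Ullman, and Z. S. Wu, "Multidimensional dynamic pricing for welfare maximization," arXiv:1607.05397.

[4] Z. Ji, R. Mehta, and M. Telgarsky, "Social welfare and profit maximization from revealed preferences," arXiv:1711.02211.

[5] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Proc. NeurIPS*, 2022.

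[6] K. J. Arrow, H. D. Block, and L. Hurwicz, "On the stability of the competitive equilibrium, II," *Econometrica*, vol. 27, 1959.

[7] A. S. Kelso and V. P. Crawford, "Job matching, coalition formation, and gross substitutes," *Econometrica*, vol. 50, 1982.

[8] X. Bei, J. Garg, and M. Hoefer, "Ascending-price algorithms for unknown markets," *ACM Trans. Algorithms*, vol. 15, 2019.

[9] R. Paes Leme and S. C.-W. Wong, "Computing Walrasian equilibria: Fast algorithms and structural properties," *Mathematical Programming*, vol. 179, 2020.

[10] R. Cole and L. Fleischer, "Fast-converging tatonnement algorithms for one-time and ongoing market problems," in *Proc. ACM STOC*, 2008.

[11] Y. K. Cheung and R. Cole, "Amortized analysis of asynchronous price dynamics," arXiv:1806.10952.

[12] K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu, "Decomposable submodular function minimization via maximum flow," in *Proc. ICML*, 2021.

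[13] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, "On the approximation of submodular functions," arXiv:1304.4948.

[14] D. M. Topkis, "The structure of sublattices of the product of $n$ lattices," *Pacific J. Mathematics*, vol. 65, 1976.

[15] F. Gul and E. Stacchetti, "Walrasian equilibrium with gross substitutes," *J. Economic Theory*, vol. 87, 1999.

[16] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, vol. 37, 1990.

[17] S. Chubanov, "A polynomial-time descent method for separable convex optimization problems with linear constraints," *SIAM J. Optimization*, vol. 26, 2016.

[18] P. Wentges, "Weighted Dantzig–Wolfe decomposition for linear mixed-integer programming," *Int. Trans. Operational Research*, vol. 4, 1997.

[19] P. Milgrom and B. Strulovici, "Substitute goods, auctions, and equilibrium," *J. Economic Theory*, vol. 144, 2009.

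[20] N. Sun and Z. Yang, "Equilibria and indivisibilities: Gross substitutes and complements," *Econometrica*, vol. 74, 2006.

[21] D. M. Topkis, *Supermodularity and Complementarity*. Princeton University Press, 1998.

[22] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, 2010.

[23] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Mathematics*, vol. 10, 1960.
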